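\documentclass[10pt]{article}
\usepackage{natbib}
\bibpunct[, ]{(}{)}{,}{a}{}{,}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{algorithm}
\usepackage[noend]{algorithmic}
\usepackage[a4paper,total={6.8in,9in}]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Sgn}{\operatorname{Sgn}}
\newcommand{\diag}{\operatorname{diag}}
\DeclarePairedDelimiter\ket{\lvert}{\rangle}

\begin{document}

\title{Subquadratic quantum solution of sparse, randomly perturbed\\ elastic linear programs without QRAM}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a quantum algorithm, with classical input and output, that finds the exact optimal basis of an elastic linear program $\min\{c^\top x+\|Ax-b\|_1 : \|x\|_\infty\le 1\}$. The matrix $A$ is arbitrary, scaled so that its rows and columns have $\ell_1$-norm at most one. The vectors $b,c$ are Gaussian perturbations, at any constant noise level, of arbitrary vectors with entries in $[-1,1]$; the algorithm knows these vectors and the noise level. Let $N$ be the number of rows plus columns, and let $S$ be $N$ plus the number of nonzeros. The algorithm succeeds with probability $1-o(1)$. It takes time $N^{1+o(1)}\sqrt S$ in the gate model with measurements and classical control, without quantum RAM, and time $N^{o(1)}S$ with quantum RAM. No condition number appears in either bound. For sparse problems the bounds are $N^{3/2+o(1)}$ and $N^{1+o(1)}$, whereas the best classical bounds known to us are at least quadratic. The proof has two main ingredients: a homotopy that reaches the optimum after $N^{o(1)}$ linear systems, and a simulation of read-only quantum RAM of size $S$ with $S^{1/2+o(1)}$ amortized operations per query.
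\end{abstract}

\section{Introduction}
\label{sec:intro}
A user of linear programming supplies a sparse matrix and two vectors, and expects an optimal basis in return. Whether a quantum computer can shorten this computation, once data loading and readout are paid for, is a basic question in quantum optimization.

Most quantum algorithms for linear programs (LPs) leave the cost of loading to a quantum RAM (QRAM), a device assumed to read a classical table in superposition at nearly unit cost. \citet{nannicini} set a more demanding goal: an asymptotic advantage with classical input, classical output and no QRAM. He showed how to carry out a simplex pivot under these rules. The cost of the pivot is polynomial in the condition number of the basis and in the inverse tolerances, and the number of pivots is not bounded. The goal therefore remained open for the solution of the whole LP.

To see what stands in the way, consider an LP of dimension $N$ with $O(N)$ nonzeros. An interior point method solves about $\sqrt N$ linear systems. Suppose their condition number is $N$, which is typical of a square matrix with random entries. A quantum linear system algorithm (QLSA) then needs $N$ queries to the matrix for one copy of the solution state, and tomography needs $N$ copies. Without QRAM, each query is a circuit with $N$ gates. The total is $N^{3.5}$, far above the classical cost. We reduce the number of systems, the price of tomography and the price of a query, and arrive at $N^{1.5+o(1)}$ for a class of randomly perturbed LPs.

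\paragraph{Our results.} We study LPs in \emph{elastic form}, where the variables are bounded and the rows may be violated at a price:
\begin{equation}
\label{eq:lp}
\min\ c^\top x+\mathbf 1^\top(s^++s^-)\quad\text{s.t.:}\quad Ax-s^++s^-=b,\quad -\mathbf 1\le x\le \mathbf 1,\quad s^+,s^-\ge0 .
\end{equation}
Here $A\in\R^{m\times n}$. We write $N:=m+n$ and $S:=N+\operatorname{nnz}(A)$. Problem \eqref{eq:lp} is the $\ell_1$ penalty formulation of a bounded LP, and includes least absolute deviations regression with bounded coefficients.

\begin{assumption}
\label{ass:model}
Every row and column of $A$ has $\ell_1$-norm at most $1$. The entries of $\bar b,\bar c$ lie in $[-1,1]$, and $b,c$ are obtained by adding independent $\mathcal N(0,\sigma^2)$ noise to each of them. We have $\sigma\le1$ and $\sigma\sqrt{\ln N}\to\infty$; for example, $\sigma$ is any constant in $(0,1]$. The algorithm receives $A,b,c,\bar b,\bar c$ and $\sigma$.
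\end{assumption}

The matrix is not perturbed, and nothing is assumed about its singular values or those of its bases.

\begin{theorem}
\label{thm:main}
Under Assumption~\ref{ass:model}, there is a quantum algorithm that with probability $1-o(1)$ returns the optimal basis of \eqref{eq:lp}, together with the optimal primal and dual solutions to any prescribed inverse polynomial accuracy. In the gate model with measurements and classical control, without QRAM, it runs in time $N^{1+o(1)}\sqrt S$. With QRAM it runs in time $N^{o(1)}S$.
\end{theorem}

The probability is over the noise and the run of the algorithm. Running times include all classical work and all preprocessing. With QRAM, the time is within $N^{o(1)}$ of the size of the input. Theorem~\ref{thm:main} rests on two results that can be used separately. The first is classical; $\|\cdot\|_{\tr}$ denotes the sum of the singular values.

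\begin{theorem}
\label{thm:reduction}
Under Assumption~\ref{ass:model}, a classical algorithm produces the output of Thm.~\ref{thm:main} with probability $1-o(1)$, using time $N^{o(1)}S$ and $N^{o(1)}$ solutions of $N\times N$ linear systems to inverse polynomial accuracy. With the same probability, each coefficient matrix $C$ has $O(S)$ nonzeros, has rows and columns of $\ell_1$-norm at most $1$, and satisfies $\|C^{-1}\|_{\tr}\le N^{1+o(1)}$.
\end{theorem}

A quantum computer can solve each of these systems, with classical output, using $N^{1+o(1)}$ QRAM queries (Prop.~\ref{prop:solver}). The second result removes the QRAM. It holds for every table and is independent of Assumption~\ref{ass:model}.

\begin{theorem}
\label{thm:qram}
Let a table of $S$ bits be stored in classical memory. Any sequence of $Q\le S^{O(1)}$ read-only QRAM queries to it, interleaved with arbitrary other operations, can be executed in the gate model with measurements and classical control in time $S^{1+o(1)}+QS^{1/2+o(1)}$. The error in trace distance can be made any prescribed inverse polynomial.
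\end{theorem}

Several restrictions deserve emphasis. Thm.~\ref{thm:main} does not cover hard constraints or polynomially small noise. The algorithm knows the mean of the data. This is the case in average-case analysis, and when the solver itself perturbs the problem, as simplex codes do \citep{bach}; it is more information than smoothed analysis \citep{spielman} normally provides. The speedup is relative to known classical algorithms, and we prove no classical lower bound. Finally, we count operations on ideal qubits and do not charge for idle qubits, and the factors hidden in $N^{o(1)}$ are large.

Sect.~\ref{sec:literature} discusses earlier work and Sect.~\ref{sec:problem} describes the optimality conditions. Sect.~\ref{sec:overview} fixes the model of computation and outlines the algorithm. Sect.~\ref{sec:details} gives the details assuming QRAM, and Sect.~\ref{sec:noqram} removes that assumption. Sect.~\ref{sec:future} lists open questions. All proofs are in the appendix.

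\section{Comparison with the existing literature}
\label{sec:literature}
Table~\ref{tab:lit} collects the relevant bounds. Quantum algorithms based on zero-sum games are sublinear in the dimension but polynomial in the inverse accuracy, which is too weak for identifying a basis. Quantum interior point methods built on a QLSA depend on the condition number of the Newton systems. \citet{apers} avoid condition numbers using QRAM, and their speedup is for LPs with many more constraints than variables. Classically, general LPs can be solved to high accuracy in time $N^{\omega+o(1)}$ \citep{jiang}, where $\omega\ge2$ is the matrix multiplication exponent. For a single sparse linear system with polynomial condition number, the best bound we know is $\tilde O(NS)$ \citep{kelner}. Combining that solver with Thm.~\ref{thm:reduction} gives a classical time of $N^{1+o(1)}S$ under Assumption~\ref{ass:model}. This is the fair baseline for Thm.~\ref{thm:main}, which saves a factor $\sqrt S$ over it without QRAM.

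\begin{table}[ht]
\centering
\caption{Running times with $O(1)$ nonzeros per row and column. Here $\kappa$ is a condition number, $\epsilon$ a tolerance, and the dependence on norms is omitted. Only the last two rows need Assumption~\ref{ass:model}.}
\label{tab:lit}
\begin{tabular}{|l|l|c|}
\hline
Algorithm & Time & QRAM\\ \hline
Quantum simplex \citep{nannicini} & $\tilde O(N^{1.5}\kappa^2/\epsilon)$ per pivot & no\\
Quantum interior point \citep{kerenidis} & $\tilde O(N^{2}\kappa^3/\epsilon^2)$ & yes\\
Zero-sum games \citep{apeldoorn} & $\tilde O(\sqrt N/\epsilon^3)$ & yes\\ \hline
Classical LP \citep{jiang} & $N^{\omega+o(1)}$ & no\\
Classical, one linear system \citep{kelner} & $\tilde O(N^2)$ & no\\ \hline
This paper & $N^{1.5+o(1)}$ & no\\
This paper & $N^{1+o(1)}$ & yes\\ \hline
\end{tabular}
\end{table}

In the worst case, interior point methods are known to need $\tilde O(\sqrt{\text{rank}})$ linear systems at most \citep{leesidford}. \citet{mizuno} observed that much longer steps are possible when a certain projected vector has small entries, and argued heuristically that random subspaces have this property. We construct a path on which such a property can be proved for a fixed matrix. The path belongs to the family of smoothing methods for complementarity problems \citep{chen}. Its analysis conditions on the solution, in the spirit of \citet{dyer}. Measuring Newton steps in the $\ell_\infty$-norm follows \citet{cohen}, and our corrector is the Peaceman--Rachford iteration \citep{lions}. The bound on $\|C^{-1}\|_{\tr}$ is an estimate of the type introduced by \citet{wegner}.

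\citet{harkness} analyze QLSAs with tomography and iterative refinement, obtaining $\tilde O(N\kappa^2)$ calls to a block encoding. They also report unpublished work of Gily\'en et al.\ that reaches linear dependence on $\kappa$ by treating parts of the spectrum separately. We too use iterative refinement and several spectral scales. We borrow from \citet{nannicini} and \citet{dalzell} the device of appending a known block to the linear system.

\citet{jaques} survey the costs of QRAM. Many \emph{simultaneous} queries can share one pass over the table \citep{beals}, but the queries of a QLSA are sequential. \citet{distill} teleport a query through a resource state, with a classical update of the entire table in each round. Thm.~\ref{thm:qram} draws on port-based teleportation \citep{ishizaka}, the hints of offline/online private information retrieval \citep{corrigan}, the reconstruction argument of \citet{nisan}, and instance hiding by random curves \citep{beaver}.

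\section{Overview of the problem}
\label{sec:problem}
Problem \eqref{eq:lp} is the saddle point problem $\min_x\max_y\, c^\top x+y^\top(Ax-b)$ over two unit boxes, so it always has a solution. Define
\[
w:=\begin{pmatrix}x\\y\end{pmatrix},\qquad q:=\begin{pmatrix}c\\b\end{pmatrix},\qquad M:=\begin{pmatrix}0&A^\top\\-A&0\end{pmatrix},\qquad z:=-Mw-q ,
\]
and let $\bar q$ be the mean of $q$. The matrix $M$ is skew-symmetric, and its operator norm is at most $1$ on both $\ell_\infty$ and $\ell_2$. Let $\Sgn$ be the sign function with $\Sgn(0):=[-1,1]$. Then $w$ is an optimal primal-dual pair if and only if
\begin{equation}
\label{eq:opt}
w_j\in\Sgn(z_j),\qquad j=1,\dots,N.
\end{equation}
Suppose that $w$ is unique and $|w_j+z_j|\ne1$ for all $j$. Declare $x_j$ basic if $|w_j+z_j|<1$, and otherwise nonbasic at the bound given by the sign of $w_j+z_j$. Declare $s_i^\pm$ basic if $\pm(w_{n+i}+z_{n+i})>1$. This is the optimal basis. Indeed, consider the submatrix of $A$ on the basic columns and the rows with no basic slack. A null vector of this submatrix or of its transpose would contradict uniqueness, so it is square and invertible. The next proposition shows that an approximate solution is enough to read off the basis.

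\begin{proposition}
\label{prop:round}
Let $q\sim\mathcal N(\bar q,\sigma^2I)$ with $\sigma\le1$, and let $\delta,\epsilon\in(0,1)$.
\begin{enumerate}
\item[(i)] The set of all optimal pairs for all data vectors within Euclidean distance $\delta$ of $q$ has expected $\ell_\infty$-diameter at most $6N^{3/2}\sqrt\delta/\sigma$. In particular, the optimal pair for $q$ is almost surely unique.
\item[(ii)] With probability at least $1-3N\epsilon/\sigma$, we have $\big||w_j+z_j|-1\big|>\epsilon$ for all $j$.
\end{enumerate}
\end{proposition}

\section{Quantum algorithm: overview}
\label{sec:overview}
\subsection{Preliminaries}
In the \emph{gate model with measurements and classical control}, an ordinary classical random access machine can apply a one- or two-qubit gate to qubits of its choice, or measure a qubit. The running time is the number of gates, measurements and classical steps. The classical memory is only ever read at classical addresses. In the model \emph{with QRAM}, the machine can also apply $\ket i\mapsto(-1)^{f(i)}\ket i$ at polylogarithmic cost, for any table of bits $f$ in its memory. A query that returns a word reduces to one such phase query per bit.

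We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, $\mathbf e_j$ for a standard basis vector, and $\ket d$ for the state with amplitudes $d/\|d\|$. The notation $\tilde O$ hides polylogarithmic factors. Real numbers are kept to polylogarithmically many bits. We rely on two known results.

\begin{theorem}[\citealp{costa,dalzell}, with the data structures of \citealp{chakraborty}]
\label{thm:qlsa}
Let $B$ be a square matrix with $O(S)$ nonzeros, rows and columns of $\ell_1$-norm $O(1)$, and $\|B^{-1}\|\le\kappa$. Let $d\neq0$. After tables of $\tilde O(S)$ bits are built classically in time $\tilde O(S)$, a copy of $\ket{B^{-1}d}$ can be prepared, to inverse polynomial error in trace distance, with $\tilde O(\kappa)$ gates and QRAM queries.
\end{theorem}

\begin{theorem}[\citealp{beals}]
\label{thm:batch}
A batch of $Q$ simultaneous queries to a table of $S$ bits, on $Q$ separate address registers, can be executed with $\tilde O(Q+S)$ gates and no QRAM.
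\end{theorem}

\subsection{High-level description}
We replace each sign function in \eqref{eq:opt} by a sigmoid of width $\mu$, and drive $\mu$ to zero. Sharpening the sigmoids pushes every coordinate a little. The $N$ pushes may add up at one coordinate and move it $\sqrt N$ times faster than average, and this is what forces short steps. Using the known distribution of the noise, we choose the sigmoids so that each push has mean zero even after conditioning on the current solution. The pushes then cancel, and no coordinate moves fast.

Each step solves linear systems whose condition number may be of order $N$. However, only about $tN$ singular values lie below $t$. We start with a small regularization $t$, where copies of the solution state are expensive, and take only about $tN$ of them. They give a very noisy estimate that is nonetheless accurate on the small singular directions. We then double $t$, center the regularization at this estimate, and take twice as many copies at half the price. Every level costs about $N$ queries.

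To execute a query without QRAM, we prepare in advance about $\sqrt S$ small quantum states. Each of them already carries the phases of about $\sqrt S$ table entries, at addresses held in superposition. A query consumes one state in which some address equals the requested one. After a partial measurement, each unwanted phase depends on only part of the requested address, and all of them can be cancelled in about $\sqrt S$ steps. The procedure occasionally fails and reveals the address, and secret sharing makes such failures harmless.

\section{Details of the algorithm}
\label{sec:details}
\subsection{Splitting the noise}
\label{sec:split}
Let $\rho:=\frac12\sigma^{2/3}(\ln N)^{-1/6}$. For large $N$ we have $\sigma\ge(\ln N)^{-1/2}$, hence $\rho\le\sigma/2$. We write
\[
q=a+\xi+M\zeta,\qquad \xi\sim\mathcal N(0,(\sigma^2-2\rho^2)I),\quad \zeta\sim\mathcal N(0,\rho^2I),\quad a\sim\mathcal N(\bar q,\rho^2(2I-MM^\top)),
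\]
with $a,\xi,\zeta$ independent. The algorithm samples this decomposition given $q$ by the usual rule for Gaussian conditioning. It draws $a',\xi',\zeta'$ from these distributions, computes $g:=(q-a'-\xi'-M\zeta')/\sigma^2$, and sets
\[
\xi:=\xi'+(\sigma^2-2\rho^2)g,\qquad \zeta:=\zeta'+\rho^2M^\top g,\qquad a:=q-\xi-M\zeta .
\]
Drawing $a'$ takes $O(\log N)$ products with $M$, because the power series of $(2I-MM^\top)^{1/2}$ converges geometrically. Its truncation costs an inverse polynomial error in total variation. In the variable $u:=w+\zeta$, condition \eqref{eq:opt} becomes
\begin{equation}
\label{eq:shifted}
u_j\in\zeta_j+\Sgn(v_j-\xi_j),\qquad v:=-Mu-a .
\end{equation}
Thus the graph of each sign function is translated at random in both directions.

Let $F$ be the distribution function of $\xi_j$, and let $G,\varphi$ be the distribution function and density of $\zeta_j$. Set
\[
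R:=3+4\rho\sqrt{\ln N},\qquad \Phi:=\exp\!\big(c_0(\ln N/\sigma)^{2/3}\big)=N^{o(1)},
\]
where $c_0$ is a large constant. Both $R/\rho^2$ and $R^2/\sigma^2$ are $O((\ln N/\sigma)^{2/3})$. The formula for the Gaussian density therefore gives
\begin{align}
\varphi(s)\le\Phi\,\varphi(s'),\quad |\varphi'(s)|\le\Phi\,\varphi(s)&\qquad\text{for } |s|,|s'|\le R+2,\ |s-s'|\le2,\label{eq:phi}\\
\Phi^{-1}\le F'(s)/F(\pm s)\le\Phi&\qquad\text{for } |s|\le2R+1.\label{eq:hazard}
\end{align}
We write $X\lesssim Y$ for $X\le\Phi^{O(1)}Y$, and $X\asymp Y$ if the reverse also holds. In particular $\ln N\lesssim1$ and $1/\rho\lesssim1$. Let $\mathcal G$ be the event that $\|\zeta\|_\infty\le R-2$, $\|a\|_\infty\le R$, and $F(\pm\xi_j)\ge N^{-3}$ for all $j$. Its probability is $1-O(N^{-2})$.

\subsection{An unbiased homotopy}
\label{sec:path}
Let $\mu:=\Phi^{-8}e^{-t}$ for $0\le t\le T$, where $T$ is a large constant times $\ln N$. For scalars $v,\xi$ define
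\[
\tau(v,\xi):=\begin{cases}\ln\big(F(v)/F(\xi)\big)& v\ge\xi,\\ -\ln\big(F(-v)/F(-\xi)\big)&v<\xi,\end{cases}
\qquad\qquad \theta(\tau):=\frac{\tau}{|\tau|+\mu}.
\]
From now on $\pm$ is the sign of $\tau$. The derivative of $\tau$ in $v$ is $\eta:=F'(v)/F(\pm v)$. For fixed $v$ and random $\xi$, the variable $\tau$ has density $F(\pm v)e^{-|\tau|}$. On each half-line the shape of this density does not depend on $v$.

For $|u|\le R$, let $r(u)$, which also depends on $t$, be the solution of
\begin{equation}
\label{eq:r}
\int_0^\infty e^{-\tau}\,G\big(u-r\,\theta(\tau)\big)\,d\tau=G(u-1).
\end{equation}
Extend $r$ continuously by constants for $|u|>R$. The right-hand side of \eqref{eq:r} does not depend on $t$, and this is the sense in which the smoothing is unbiased. Put $Z(u,\tau):=u-r(\pm u)\theta(\tau)$, and let $h_j(v)$ be the solution $u$ of $Z(u,\tau(v,\xi_j))=\zeta_j$. The smoothed version of \eqref{eq:shifted} is
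\begin{equation}
\label{eq:path}
u_j=h_j(v_j),\quad j=1,\dots,N,\qquad v=-Mu-a .
\end{equation}
We measure the position of coordinate $j$ on its sigmoid by $\chi_j:=\pm\ln(1+|\tau_j|/\mu)$, where $\tau_j:=\tau(v_j,\xi_j)$.

\begin{proposition}
\label{prop:basic}
The function $r$ is well defined and satisfies $1\le r\le2$, $|\partial_ur|\le\frac12$, $|\partial_tr|\le\frac12$, and $(r-1)+|\partial_tr|\lesssim\mu$. Each $h_j$ is strictly increasing with $|h_j-\zeta_j|<2$. For $|v_j|\le2R$, its slope $D_j$ satisfies
\begin{equation}
\label{eq:slope}
D_j=\frac{r\,\eta\,\theta'(\tau_j)}{\partial_uZ}\asymp\frac{\mu}{(|\tau_j|+\mu)^2}=\frac{e^{-2|\chi_j|}}{\mu}.
\end{equation}
System \eqref{eq:path} has a unique solution, which is locally Lipschitz in $(t,a)$.
\end{proposition}

We denote the solution by $u(t),v(t)$, and the corresponding positions by $\chi(t)$. The next statement is the core of Thm.~\ref{thm:reduction}.

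\begin{proposition}
\label{prop:slow}
There is a step length $\Delta=\Phi^{-O(1)}$ such that, with probability $1-O(1/N)$, we have $\|\chi(t)-\chi(t')\|_\infty\le1$ for all $t,t'\in[0,T]$ with $|t-t'|\le\Delta$.
\end{proposition}

\subsection{Following the path}
\label{sec:follow}
We may assume that $T$ is a multiple of $\Delta$. The main loop is Alg.~\ref{alg:main}, and the corrector is Alg.~\ref{alg:recenter}.

\begin{algorithm}[ht]
\caption{Compute the optimal basis: {\sc FindBasis}$(A,q,\bar q,\sigma)$.}
\label{alg:main}
\begin{algorithmic}[1]
\STATE {\bf Input:} Data satisfying Assumption~\ref{ass:model}.
\STATE {\bf Output:} The optimal basis and an approximate optimal pair, with probability $1-o(1)$.
\STATE Sample $a,\xi,\zeta$. Set $\tilde\chi:=0$ and $I_j:=[-2R,2R]$ for all $j$.
\FOR{$t=0,\Delta,2\Delta,\dots,T$}
\STATE If $t>0$, let $I_j$ be the interval of those $v_j\in[-2R,2R]$ for which $|\chi_j-\tilde\chi_j|\le2$ at time $t$.
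\STATE Set $\bar D:=\diag(e^{-2|\tilde\chi_j|}/\mu)$ and $(u,v):=\textsc{Recenter}(t,(I_j),\bar D)$.
\STATE Let $\tilde\chi$ be the vector of positions of $v$ at time $t$.
\ENDFOR
\STATE Return $w:=u-\zeta$ and the basis read from $w+z$ as in Sect.~\ref{sec:problem}.
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[ht]
\caption{Solve the smoothed problem: {\sc Recenter}$(t,(I_j),\bar D)$.}
\label{alg:recenter}
\begin{algorithmic}[1]
\STATE {\bf Input:} Intervals $I_j\ni v_j(t)$ on which $\Gamma^{-1}\le h_j'/\bar D_j\le\Gamma$, for a known $\Gamma\lesssim1$.
\STATE {\bf Output:} $u(t),v(t)$ to inverse polynomial accuracy.
\STATE Let $\bar h_j$ equal $h_j$ on $I_j$, continued linearly with slope $\bar D_j$. Set $p:=0$.
\FOR{$O(\Gamma\log N)$ iterations}
\STATE \label{al:lin} Solve $(I+\bar DM)u=p-\bar Da$. Set $v:=-Mu-a$ and $o:=u+\bar Dv$.
\STATE \label{al:scalar} For each $j$, solve $\bar h_j(s)+\bar D_js=o_j$ for $s$, and set $p_j:=\bar h_j(s)-\bar D_js$.
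\ENDFOR
\STATE Return $(u,v)$.
\end{algorithmic}
\end{algorithm}

\begin{proposition}
\label{prop:recenter}
Suppose $\mathcal G$ holds, the input condition of Alg.~\ref{alg:recenter} is met, and $\bar D_j^{\pm1}\le N^{O(1)}$. Then {\sc Recenter} reaches any prescribed inverse polynomial accuracy, provided that lines \ref{al:lin} and \ref{al:scalar} are executed to a suitable inverse polynomial accuracy.
\end{proposition}

We rescale the system on line \ref{al:lin} so that its matrix is $C:=\frac12(I+\bar D)^{-1}(I+\bar DM)$. The rows and columns of $C$ have $\ell_1$-norm at most $1$.

\begin{proposition}
\label{prop:trace}
Let $\Gamma\lesssim1$. With probability $1-o(1)$, the following holds at all times $t=0,\Delta,\dots,T$. If the slopes $D_j$ at $v(t)$ satisfy $\Gamma^{-1}\le D_j/\bar D_j\le\Gamma$ for all $j$, then $\|C^{-1}\|_{\tr}\lesssim N$.
\end{proposition}

\subsection{Solving the linear systems}
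\label{sec:solver}
\begin{proposition}
\label{prop:solver}
Let $C\in\R^{N\times N}$ have $O(S)$ nonzeros and rows and columns of $\ell_1$-norm at most $1$. Suppose a bound $\T$ with $\|C^{-1}\|_{\tr}\le\T\le N^{O(1)}$ is known. For every constant $\gamma$, a quantum algorithm returns a classical vector $\tilde x$ with $\|\tilde x-C^{-1}d\|\le N^{-\gamma}\|d\|$, with probability at least $1-N^{-\gamma}$. It writes $\tilde O(1)$ tables of $\tilde O(S)$ bits, makes $\tilde O(\T)$ QRAM queries, and uses $\tilde O(S+\T)$ other operations.
\end{proposition}

We pass to the skew-symmetric matrix $H:=\left(\begin{smallmatrix}0&-C^\top\\C&0\end{smallmatrix}\right)$, after padding $C$ with an identity block so that the dimension $N'$ of $H$ is a power of two. Enlarging $\T$ by a constant factor, we have $\T\ge\|H^{-1}\|_{\tr}\ge N'$. Alg.~\ref{alg:readout} is one round of iterative refinement for $H$.

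\begin{algorithm}[ht]
\caption{Estimate the solution of a linear system: {\sc Readout}$(H,d,\nu)$.}
\label{alg:readout}
\begin{algorithmic}[1]
\STATE {\bf Input:} $H$, $d$, and $\nu\ge2\|H^{-1}d\|$.
\STATE {\bf Output:} A vector within $\nu/12$ of $H^{-1}d$, with probability at least $0.9$.
\STATE Set $t_\ell:=2^\ell/(100\T)$, and let $\Lambda$ be the first index with $t_\Lambda\ge1$. Set $\hat x_{-1}:=0$.
\FOR{$\ell=0,\dots,\Lambda$}
\STATE Define, without computing it, $x_\ell:=(H+t_\ell I)^{-1}(d+t_\ell\hat x_{\ell-1})$.
\STATE Let $O$ be the orthogonal Walsh--Hadamard matrix times a diagonal matrix of fresh random signs.
\STATE Use Thm.~\ref{thm:qlsa} on $\diag(H+t_\ell I,I)$, followed by $O$ on the first block, to prepare copies of $\ket{(Ox_\ell,\ \nu\mathbf 1/\sqrt{N'})}$. The first qubit indicates the block.
\STATE \label{al:sample} To draw a sample, measure the first qubit of successive copies until it shows $1$, and let $J$ be the number of copies used. On one more copy, apply a Hadamard gate to the first qubit and measure everything, obtaining $(s,i)$. The sample is $(-1)^s\frac12\nu J\sqrt{N'}\,O^\top\mathbf e_i$.
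\STATE Let $\hat x_\ell$ be the mean of $K_\ell:=\lceil10^5(\Lambda+1)^3t_\ell\T\rceil$ samples. Abort if this takes over $100(\Lambda+1)K_\ell$ copies.
\ENDFOR
\STATE Return $\hat x_\Lambda$.
\end{algorithmic}
\end{algorithm}

\section{Implementation without QRAM}
\label{sec:noqram}
The notation in this section is independent of Sect.~\ref{sec:details}. For a table of $S$ bits, set
\[
k:=\lceil\sqrt{\ln S}\,\rceil,\quad \lambda:=\lceil\ln S\rceil,\quad d:=2k\lceil S^{1/(2k)}\rceil,\quad t:=\lambda^2,\quad \epsilon:=\frac1{70d},\quad K:=\lambda^{k+2}/\epsilon^2,\quad K':=\lceil(1+4\epsilon)K\rceil .
\]
Let $h$ be the least power of two above $dt+1$, and let $\F$ be the field with $h$ elements. Then $h^{2k}=S^{1+o(1)}$, while $h$, $4^k$ and $K$ are $S^{o(1)}$. We first construct an unreliable query to an arbitrary table $f:\F^{2k}\to\{0,1\}$.

Let $\mathcal C\subset\F^{2k}$ be a Reed--Solomon code of dimension $k$, so any $k$ coordinates of a codeword are free and determine the rest. We call its $h^k$ codewords \emph{ports}. A \emph{seed} is a tuple $U=(U_1,\dots,U_{2k})$ of functions $\F\to\F$, stored as $2kh$ field elements. It assigns to port $p$ the address
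\[
U(p):=(U_1(p_1),\dots,U_{2k}(p_{2k})).
\]
For $X\subset\F^{2k}$, let $\mathcal U_X$ be the set of seeds that assign no port an address in $X$. A \emph{block} is a register of $S^{o(1)}$ qubits in the state
\[
\ket{\Omega_X}:=|\mathcal U_X|^{-1/2}\sum_{U\in\mathcal U_X}(-1)^{\sum_{p\in\mathcal C}f(U(p))}\ket U .
\]
The \emph{store} consists of a classical set $X$ and a number of such blocks. It starts with $X=\emptyset$ and $Kh^k$ blocks, and is rebuilt after every $Q_0:=\lfloor\epsilon h^k/4^k\rfloor$ queries.

A \emph{match} for an address $x$ is a pair of a block and a port $p$ with $U(p)=x$. The \emph{remainder} of $U$ at $p$ consists of all its entries other than $U_1(p_1),\dots,U_{2k}(p_{2k})$. A remainder is \emph{clean} if, however the missing entries are filled in, no port other than $p$ has an address in $X$.

\begin{algorithm}[ht]
\caption{Query that may reveal the address: {\sc TryQuery}$(f)$.}
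\label{alg:try}
\begin{algorithmic}[1]
\STATE {\bf Input:} The store, and an address register $x$ supported outside $X$.
\STATE {\bf Output:} ``Success'', with the phase $(-1)^{f(x)}$ applied, or ``erasure'', with $x$ measured.
\STATE \label{al:select} Prepare a uniform superposition over $j\in\{1,\dots,K'\}$. Compute a flag indicating whether there are at least $j$ matches for $x$. If there are, compute the $j$-th match and uncompute $j$. Measure the flag.
\IF{the flag is not set}
\STATE Measure $x$, $j$, and for each block whether it contains a match. Measure and discard the blocks that do. Add $x$ to $X$ and return ``erasure''.
\ENDIF
\STATE Measure the selected block index and port $p$, then the remainder of that block at $p$. Clear its other $2k$ entries by subtracting $x$, and discard the block.
\STATE If the remainder is not clean, measure $x$ and return ``erasure''.
\STATE \label{al:correct} Apply the phase $(-1)^{\sum_{p'\ne p}f(U(p'))}$, viewed as a function of $x$. Return ``success''.
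\end{algorithmic}
\end{algorithm}

The condition on the support of $x$ costs nothing. We copy the address into a new register, replacing the members of $X$ by a fixed $x_0\notin X$, and query the copy. We then uncompute the copy and correct the phases on $X$ with $\tilde O(|X|)$ gates. After an erasure we also measure the original address.

\begin{proposition}
\label{prop:try}
Up to error $S^{-\omega(1)}$ per call, {\sc TryQuery} either applies $\ket x\mapsto(-1)^{f(x)}\ket x$, or measures $x$ and reports an erasure. Given all earlier outcomes, an erasure has probability at most $7\epsilon$. In both cases the store keeps the form described above and is unentangled with all other registers. A sequence of $Q$ calls takes time $S^{1+o(1)}+QS^{1/2+o(1)}$.
\end{proposition}

To obtain Thm.~\ref{thm:qram}, we extend the given table to a polynomial of degree at most $d$ on $\F^{2k}$, and query it along a random curve of degree $t$ through the requested address. Any $t$ other points of the curve are independent of that address, so up to $t$ erasures leave the superposition intact.

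\section{Future research}
\label{sec:future}
The analysis of the homotopy needs the noise to have non-negligible density over the whole range of each variable. This is why the constraints are elastic and $\sigma$ cannot be very small. The homotopy also uses the mean of the data. It would be valuable to remove either restriction while keeping the number of linear systems below $N^{1/2-\Omega(1)}$, which is what a subquadratic algorithm without QRAM requires in our scheme. The exponent $1/2$ in Thm.~\ref{thm:qram} balances the number of blocks against the number of ports per block, and we do not know whether it is optimal. Any improvement would carry over to Thm.~\ref{thm:main}. Finally, our cost model does not charge for keeping the store alive, and it remains to determine how much of the speedup survives the cost of error correction.

\appendix
\section{Proofs}

\subsection{Proofs from Section~\ref{sec:problem}}
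\begin{proof}[Proof of Prop.~\ref{prop:round}]
Let $w,w'$ be optimal for $q,q'$. Since $\Sgn$ is monotone and $M$ is skew-symmetric,
\begin{equation}
\label{eq:mono}
0\le\langle w'-w,z'-z\rangle=-\langle w'-w,q'-q\rangle .
\end{equation}

(i) Let $w(\cdot)$ denote the optimal pair of least norm. Let $\hat w$ be optimal for some $\hat q$ with $\|\hat q-q\|\le\delta$. Apply \eqref{eq:mono} to $\hat q$ and $q\pm\sqrt\delta\,\mathbf e_j$. The box has diameter $2\sqrt N$, so
\[
w_j(q+\sqrt\delta\,\mathbf e_j)-2\sqrt{N\delta}\ \le\ \hat w_j\ \le\ w_j(q-\sqrt\delta\,\mathbf e_j)+2\sqrt{N\delta}.
\]
The laws of $q\pm\sqrt\delta\,\mathbf e_j$ are within $\sqrt\delta/\sigma$ of each other in total variation, and $|w_j|\le1$. The interval above thus has expected length at most $2\sqrt\delta/\sigma+4\sqrt{N\delta}$. Summing over $j$ gives the bound, and $\delta\to0$ gives uniqueness.

(ii) Take $q'=q-s(I+M)\mathbf e_j$. Then $z'-z-s\mathbf e_j=-M(w'-w-s\mathbf e_j)$, so this vector is orthogonal to $w'-w-s\mathbf e_j$. Expanding the inner product and using \eqref{eq:mono},
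\[
s\big[(w_j'+z_j')-(w_j+z_j)\big]\ge s^2 .
\]
Hence, on any line with direction $(I+M)\mathbf e_j$, the values of $s$ with $\big||w_j+z_j|-1\big|\le\epsilon$ have measure at most $4\epsilon$. The direction has norm at most $\sqrt2$, and the conditional density of $q$ along the line is at most $1/(\sqrt{2\pi}\sigma)$. The probability for one $j$ is therefore at most $3\epsilon/\sigma$.
\end{proof}

\subsection{Proofs from Section~\ref{sec:path}}
\begin{proof}[Proof of Prop.~\ref{prop:basic}]
Let $\tau$ be a standard exponential variable, and put
\[
\delta:=\E[1-\theta(\tau)]=\E\frac{\mu}{\tau+\mu}\le\mu\big(1+\ln(1+1/\mu)\big).
\]
Then $\delta\le\sqrt\mu\le\Phi^{-4}$ and $\delta\lesssim\mu$. Fix $|u|\le R$. By \eqref{eq:phi}, $\varphi$ lies between some $\varphi_0$ and $\Phi\varphi_0$ on $[u-2,u]$. Let $g(r):=\E\,G(u-r\theta)-G(u-1)$. We have $0<g(1)\le\Phi\varphi_0\delta$, and $-g'(r)\ge\varphi_0\E\theta\ge\varphi_0/2$ on $[1,2]$. So the decreasing function $g$ has a unique root, with $0<r-1\le2\Phi\delta$ and $\E|r\theta-1|\le3\Phi\delta$.

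At the root, \eqref{eq:phi} gives $|\partial_ug|\le3\Phi^3\varphi_0\delta$. Since $\partial_t\theta=\theta(1-\theta)$, we also have $|\partial_tg|\le2\Phi\varphi_0\delta$. By the implicit function theorem, $|\partial_ur|\le6\Phi^3\delta$ and $|\partial_tr|\le4\Phi\delta$. This proves the claims on $r$.

It follows that $\partial_uZ\in[\frac12,\frac32]$. Thus $h_j$ is well defined and strictly increasing, and $|h_j-\zeta_j|=r|\theta|<2$. Implicit differentiation and \eqref{eq:hazard} give \eqref{eq:slope}.

The map $u\mapsto h(-Mu-a)$ is continuous with bounded range, so it has a fixed point by Brouwer's theorem. Consider two solutions, for parameters $(t,a)$ and $(t',a')$ in a compact set. On the relevant compact range, the $h_j$ are Lipschitz in $(v,t)$ and their slopes are bounded below. Hence there are $c_1,c_2>0$ with
\[
c_1\|v'-v\|^2-c_2|t'-t|\,\|v'-v\|\le\langle u'-u,v'-v\rangle=-\langle u'-u,a'-a\rangle
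\]
and $\|u'-u\|\le c_2(\|v'-v\|+|t'-t|)$. These two inequalities give uniqueness and the Lipschitz property.
\end{proof}

\begin{proof}[Proof of Prop.~\ref{prop:slow}]
Fix $t$. Let $\mathcal E_t$ be the event $\{\|u\|_\infty\le R,\ \|v\|_\infty\le2R\}$. It contains $\mathcal G$ and depends only on $(u,a)$. All estimates below are on $\mathcal E_t$, and $\E'$ denotes expectation restricted to $\mathcal E_t$. Write $Z_j:=Z(u_j,\tau_j)$ and $D:=\diag(D_j)$.

\emph{The law of the solution.} For fixed $a$ and $\xi$, the map $u\mapsto\zeta=(Z_j)_j$ is a locally Lipschitz bijection of $\R^N$, by Prop.~\ref{prop:basic}. Its Jacobian is $\diag(\partial_uZ_j)(I+DM)$, with positive determinant. We change variables from $\zeta$ to $u$, and then from $\xi$ to $\tau$ at fixed $u$. Given $a$, the pair $(u,\tau)$ has density
\begin{equation}
\label{eq:density}
\pi(u,\tau)=\det(I+DM)\prod_{j}F(\pm v_j)\,e^{-|\tau_j|}\,\varphi(Z_j)\,\partial_uZ_j .
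\end{equation}
In particular, the nonsmooth points $\tau_j=0$ and $|u_j|=R$ have probability zero.

\emph{The velocity.} Differentiating $Z_j=\zeta_j$ in $t$ gives $\dot u=D\dot v+e$, where $e_j:=-\partial_tZ_j/\partial_uZ_j$. As $\dot v=-M\dot u$, we get $(I+DM)\dot u=e$. Define
\[
\alpha:=(\mu D)^{-1/2}\dot u,\qquad\beta:=(\mu D)^{-1/2}e,\qquad P:=(I+D^{1/2}MD^{1/2})^{-1}.
\]
Then $\alpha=P\beta$ and $\alpha-\beta=(D/\mu)^{1/2}\dot v$. Also $\|P\|\le1$, because $P^{-1}$ is the identity plus a skew-symmetric matrix. Prop.~\ref{prop:basic} gives
\begin{equation}
\label{eq:sizes}
\sqrt{\mu D_j}\asymp\frac{\mu}{|\tau_j|+\mu},\qquad |\partial_tZ_j|\lesssim\mu+\frac{\mu}{|\tau_j|+\mu},\qquad\text{hence}\qquad|\beta_j|\lesssim1+|\tau_j| .
\end{equation}
Moreover $\dot\chi_j=(\eta_j\dot v_j+\tau_j)/(|\tau_j|+\mu)$, so
\begin{equation}
\label{eq:chidot}
|\dot\chi_j|\lesssim1+|\alpha_j|+|\beta_j| .
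\end{equation}
For an even $p\ge2$ put
\[
X:=\Big(\frac1N\sum_j\E'(1+|\beta_j|)^p\Big)^{1/p},\qquad Y:=\Big(\frac1N\sum_j\E'\alpha_j^p\Big)^{1/p}.
\]
We have $|\tau_j|\le-\ln F(\xi_j)-\ln F(-\xi_j)$, a sum of two standard exponential variables. Thus $X\lesssim p$, and $Y$ is finite because $\|\alpha\|\le\|\beta\|$. We will show that $Y\lesssim p$, starting from
\[
\E'\alpha_i^p=\sum_j\E'\big[P_{ij}\beta_j\,\alpha_i^{p-1}\big].
\]

\emph{Integration by parts.} Let $j\ne i$. Fix $a$, $u$ and all components of $\tau$ except $\tau_j$. We treat $\tau_j>0$; the other half-line is identical, because $Z(-u,-\tau)=-Z(u,\tau)$ and $\varphi$ is even. The product $\det(I+DM)\,[(I+DM)^{-1}]_{ij}$ is a cofactor that omits row $j$, and this is the only row containing $D_j$. By \eqref{eq:density},
\[
\pi\,P_{ij}\beta_j=-c_{ij}\,e^{-\tau_j}\varphi(Z_j)\,\partial_tZ_j,\qquad\text{where}\quad c_{ij}:=\frac{\pi\,P_{ij}}{e^{-\tau_j}\varphi(Z_j)\,\partial_uZ_j\,\sqrt{\mu D_j}}\quad\text{does not depend on }\tau_j .
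\]
Let $\Psi(\tau):=-\int_\tau^\infty e^{-s}\varphi(Z(u_j,s))\,\partial_tZ(u_j,s)\,ds$. Differentiating \eqref{eq:r} in $t$ shows that $\Psi(0)=0$. By \eqref{eq:phi} and \eqref{eq:sizes},
\[
|\Psi(\tau_j)|\lesssim e^{-\tau_j}\varphi(Z_j)\int_0^\infty e^{-s}\Big(\mu+\frac{\mu}{s+\mu}\Big)ds\lesssim e^{-\tau_j}\varphi(Z_j)\,\mu .
\]
Consequently $|c_{ij}\Psi(\tau_j)|\lesssim\pi\,|P_{ij}|\,(\tau_j+\mu)$. Write $\partial$ for the derivative in $\tau_j$. Since $\alpha_i$ is bounded near $0$ and grows at most linearly in $\tau_j$, both boundary terms vanish in
\begin{equation}
\label{eq:ibp}
\int_0^\infty\pi\,P_{ij}\beta_j\,\alpha_i^{p-1}\,d\tau_j=(p-1)\int_0^\infty c_{ij}\Psi\,\alpha_i^{p-2}\,\partial\alpha_i\,d\tau_j .
\end{equation}
Differentiating $(I+DM)\dot u=e$ in $\tau_j$ gives
\[
\partial\alpha_i=P_{ij}\Big(\frac{\partial e_j}{\sqrt{\mu D_j}}+(\alpha_j-\beta_j)\,\partial\ln D_j\Big).
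\]
Here $e_j=(\theta\,\partial_tr+r\theta(1-\theta))/(1-\theta\,\partial_ur)$ has bounded derivative in $\theta$, so $|\partial e_j|=O(\mu/(\tau_j+\mu)^2)$. By the formula in \eqref{eq:slope}, $|\partial\ln D_j|\le3/(\tau_j+\mu)$. Therefore
\[
|\partial\alpha_i|\lesssim\frac{|P_{ij}|\,(1+|\beta_j|+|\alpha_j|)}{\tau_j+\mu}.
\]
Insert this in \eqref{eq:ibp} and integrate over the other variables. For some $\Gamma_0\lesssim1$ independent of $p$,
\[
\big|\E'[P_{ij}\beta_j\alpha_i^{p-1}]\big|\le p\,\Gamma_0\,\E'\big[P_{ij}^2\,\alpha_i^{p-2}(1+|\beta_j|+|\alpha_j|)\big].
\]

\emph{Moments.} We bound the term $j=i$ by $\E'|\beta_i||\alpha_i|^{p-1}$, and average over $i$. The matrix $(P_{ij}^2)$ has row and column sums at most $1$, so H\"older's inequality gives
\[
Y^p\le XY^{p-1}+p\,\Gamma_0\,Y^{p-2}(X+Y).
\]
Hence $Y\le X+2p\Gamma_0$. By \eqref{eq:chidot}, $\E'\|\dot\chi\|_p^p\le N(p\Gamma_1)^p$ for some $\Gamma_1\lesssim1$, uniformly in $t$.

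Take the least even $p\ge\ln(TN^2)$. By Fubini's theorem and Markov's inequality, with probability $1-O(1/N)$ the event $\mathcal G$ holds and
\[
\int_0^T\|\dot\chi\|_\infty^p\,dt\le TN^2(p\Gamma_1)^p\le(3p\Gamma_1)^p .
\]
The function $\chi$ is Lipschitz in $t$. By H\"older's inequality, $\|\chi(t)-\chi(t')\|_\infty\le3p\Gamma_1|t-t'|^{1/2}$ whenever $|t-t'|\le1$. Choose $\Delta:=(3p\Gamma_1)^{-2}$.
\end{proof}

\subsection{Proofs from Section~\ref{sec:follow}}
\begin{proof}[Proof of Prop.~\ref{prop:recenter}]
Use the norm $\|p\|_*:=\|\bar D^{-1/2}p\|$. On line \ref{al:lin} we have $p=u-\bar Dv$ and $o=u+\bar Dv$. For two inputs,
\[
\|o'-o\|_*^2-\|p'-p\|_*^2=4\langle u'-u,v'-v\rangle=0 .
\]
So $p\mapsto o$ is an isometry. The map $o_j\mapsto p_j$ on line \ref{al:scalar} has slope $(\bar h_j'-\bar D_j)/(\bar h_j'+\bar D_j)$, which is at most $(\Gamma-1)/(\Gamma+1)$ in absolute value. One iteration is thus a contraction with this ratio.

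Since $v_j(t)\in I_j$, the fixed point is $u(t)-\bar Dv(t)$, at distance $N^{O(1)}$ from the start. Errors committed in the iterations accumulate by a factor $O(\Gamma)$. Finally, $u=(o+p)/2$ and $v=\bar D^{-1}(o-p)/2$, and all changes of norm cost a factor $N^{O(1)}$.
\end{proof}

\begin{proof}[Proof of Prop.~\ref{prop:trace}]
Fix $t$ and let $B:=(D^{-1}+M)^{-1}$. Differentiating \eqref{eq:path} gives $\partial u/\partial a=-B$ almost surely. Also
\begin{equation}
\label{eq:sym}
B^\top D^{-1}B=BD^{-1}B^\top=\tfrac12(B+B^\top)\succeq0 .
\end{equation}
The covariance of $a$ dominates $\rho^2I$. So we can write $a=a_0+\rho g$, with $g$ standard Gaussian and independent of $(a_0,\xi,\zeta)$. Fix $(a_0,\xi,\zeta)$. Because the $h_j$ are increasing, $g\mapsto-u$ is a monotone map. Hence, for $s\in(0,1]$, the map $g\mapsto g-su/\rho$ is injective, with Jacobian $I+sB$. The standard Gaussian measure of its image is at most $1$, that is,
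\[
\E\exp\Big(\ln\det(I+sB)+\frac s\rho\langle g,u\rangle-\frac{s^2}{2\rho^2}\|u\|^2\Big)\le1 .
\]
We average over $(a_0,\xi,\zeta)$ and apply Jensen's inequality. Since $|u_j|\le|\zeta_j|+2$, this yields $\E\ln\det(I+sB)\lesssim sN$.

By \eqref{eq:sym}, $(I+sB)^\top(I+sB)\succeq I+s^2B^\top B$. So the expected number of singular values of $B$ above $1/s$ is $\lesssim sN$. On $\mathcal G$ we have $\|B\|\le\max_jD_j\le N^{O(1)}$. Summing over $O(\log N)$ dyadic values of $s$ gives $\E[\mathbf 1_{\mathcal G}\|B\|_{\tr}]\lesssim N$. There are $\Phi^{O(1)}$ grid times. By Markov's inequality, $\|B\|_{\tr}\lesssim N$ at all of them, with probability $1-1/\Phi-O(N^{-2})$.

Now let $\bar B:=(\bar D^{-1}+M)^{-1}$. Then
\[
\bar B-B=\bar B(D^{-1}-\bar D^{-1})B=(\bar B\bar D^{-1/2})\,W\,(D^{-1/2}B),
\]
where $W$ is diagonal with $\|W\|\le\sqrt\Gamma$. By \eqref{eq:sym} and its analogue for $\bar B$, the outer factors have squared Frobenius norms $\tr\bar B$ and $\tr B$. Thus $\|\bar B\|_{\tr}\le\|B\|_{\tr}+(\Gamma\|\bar B\|_{\tr}\|B\|_{\tr})^{1/2}$, which implies $\|\bar B\|_{\tr}\le(2+\Gamma)\|B\|_{\tr}$. The claim follows from $C^{-1}=2(I-\bar BM+\bar B)$.
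\end{proof}

\begin{proof}[Proof of Thm.~\ref{thm:reduction}]
Assume $\mathcal G$ and the events of Props.~\ref{prop:slow} and \ref{prop:trace}. We verify the input condition of {\sc Recenter} by induction. On $\mathcal G$ we have $|\tau(s,\xi_j)|\le3\ln N$ for every $s$. At $t=0$ we have $\mu=\Phi^{-8}$, so \eqref{eq:slope} gives $h_j'\asymp\bar D_j$ on all of $[-2R,2R]$. For $t>0$, the previous call determines $\chi(t-\Delta)$ to within $1$, because $\chi_j$ is $N^{O(1)}$-Lipschitz in $v_j$. By Prop.~\ref{prop:slow}, $v_j(t)\in I_j$, and by \eqref{eq:slope}, $h_j'\asymp\bar D_j$ on $I_j$.

Props.~\ref{prop:recenter} and \ref{prop:trace} therefore apply to every call. There are $\Phi^{O(1)}=N^{o(1)}$ linear systems, each with $\|C^{-1}\|_{\tr}\le N^{1+o(1)}$. Each comes with $O(1)$ products with $M$ and $O(N)$ scalar equations. The scalar equations, including \eqref{eq:r}, are monotone, and are solved in polylogarithmic time by bisection and Gaussian quadrature on dyadic intervals. So the remaining work is $N^{o(1)}S$.

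It remains to examine the end point $t=T$. Let $w:=u(T)-\zeta$, so that $w_j=r\theta(\tau_j)$ and $z_j=v_j-\xi_j$. If $|\tau_j|\ge\sqrt\mu$, set $(\hat w_j,\hat z_j):=(\pm1,z_j)$. Otherwise set $(\hat w_j,\hat z_j):=(\theta(\tau_j),0)$; in this case $|z_j|\le\Phi\sqrt\mu$ by \eqref{eq:hazard}. In both cases $\hat w_j\in\Sgn(\hat z_j)$ and $|\hat w_j-w_j|+|\hat z_j-z_j|\lesssim\sqrt\mu$. Thus $\hat w$ is exactly optimal for $\hat q:=-M\hat w-\hat z$, and $\|\hat q-q\|\lesssim\sqrt{N\mu}$.

Given a constant $\gamma\ge3$, choose $T/\ln N$ large enough. Prop.~\ref{prop:round}(i) and Markov's inequality show that, with probability $1-o(1)$, the returned $w$ is within $N^{-\gamma}$ of the optimal pair in every coordinate. By Prop.~\ref{prop:round}(ii) with $\epsilon=N^{-2}$, the basis read from it is the optimal one with probability $1-o(1)$.
\end{proof}

\subsection{Proofs from Section~\ref{sec:solver}}
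\begin{proof}[Proof of Prop.~\ref{prop:solver}]
Consider one sample $V$ on line \ref{al:sample} of Alg.~\ref{alg:readout}. Write $x=x_\ell$ and $W:=\|x\|^2+\nu^2$, and suppose $\|x\|\le\nu$. The variable $J$ is geometric, with $\E J=W/\nu^2\le2$ and $\E J^2\le8$. Independently of $J$, the outcome $(s,i)$ has probability
\[
\frac{1}{2W}\Big((Ox)_i+(-1)^s\frac{\nu}{\sqrt{N'}}\Big)^2 .
\]
Hence $\E[(-1)^s\mathbf e_i]=2\nu\,Ox/(W\sqrt{N'})$, and $\E V=x$ for every $O$. Let $g$ be a fixed vector. The fourth moment bound for sums of random signs gives $\E[(Og)_i^2(Ox)_i^2]\le3\|g\|^2\|x\|^2/N'^2$. Therefore
\[
\E\langle g,V\rangle^2\le\frac{2\nu^2N'}{W}\sum_i\E\Big[(Og)_i^2\Big((Ox)_i^2+\frac{\nu^2}{N'}\Big)\Big]\le6\nu^2\|g\|^2 .
\]
The samples are independent and unbiased given $O$. So for every fixed matrix $L$,
\begin{equation}
\label{eq:var}
\E\|L(\hat x_\ell-x_\ell)\|^2\le6\nu^2\|L\|_F^2/K_\ell .
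\end{equation}

Let $x^*:=H^{-1}d$ and $L_\ell:=t_\ell(H+t_\ell I)^{-1}$ for $\ell\le\Lambda$. Put $L_{\Lambda+1}:=I$ and $x_{\Lambda+1}:=\hat x_\Lambda$. Then
\[
x_\ell-x^*=L_\ell(\hat x_{\ell-1}-x^*),\qquad \ell=0,\dots,\Lambda+1 .
\]
If $s_i$ are the singular values of the skew-symmetric matrix $H$, those of $L_\ell$ are $t_\ell/(t_\ell^2+s_i^2)^{1/2}$ for $\ell\le\Lambda$. So $\|L_\ell\|\le1$ and $\|L_0\|\le1/100$. Using $t^2/(t^2+s^2)\le t/(2s)$, and $N'\le\T$ for the last level, we get $\|L_{\ell+1}\|_F^2\le t_\ell\T$. Consequently $\|x_0-x^*\|\le\nu/200$, and
\[
\|x_{\ell+1}-x^*\|\le\|x_\ell-x^*\|+\|L_{\ell+1}(\hat x_\ell-x_\ell)\| .
\]
Suppose $\|x_\ell\|\le\nu$. By \eqref{eq:var} and Markov's inequality, the last term exceeds $\nu/(20(\Lambda+1))$ with probability at most $0.024/(\Lambda+1)$. The level aborts with probability at most $0.03/(\Lambda+1)$. While neither happens, the error stays below $\nu/200+\nu/20<\nu/12$, which also maintains $\|x_\ell\|\le\nu$. The error of the QLSA is negligible, so {\sc Readout} succeeds with probability at least $0.9$.

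A copy at level $\ell$ costs $\tilde O(1/t_\ell)$, so each level makes $\tilde O(\T)$ queries. Each level also writes new tables and applies $O^\top$ once to the sum of its samples, in classical time $\tilde O(S)$.

We repeat {\sc Readout} $O(\log N)$ times and select an output $\hat x$ within $\nu/6$ of more than half of the outputs. With high probability it exists and $\|\hat x-x^*\|\le\nu/4$. We then replace $d$ by $d-H\hat x$, computed classically, and halve $\nu$. Starting from $\nu=2\T\|d\|$, the sum of the outputs of $O(\log N)$ rounds has the required accuracy.
\end{proof}

\subsection{Proofs from Section~\ref{sec:noqram}}
\begin{proof}[Proof of Prop.~\ref{prop:try}]
Between rebuilds, $|X|\le Q_0$. Each call discards at most $K'\le2K$ blocks, so at least $(1-\epsilon)Kh^k$ blocks are present. For a uniformly random seed, the address of each port is uniform. Hence $|\mathcal U_X|\ge(1-|X|h^{-k})|\mathcal U_\emptyset|\ge(1-\epsilon)|\mathcal U_\emptyset|$.

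\emph{Overflow.} Fix $x\notin X$. Say that a configuration of the seeds \emph{overflows} if some $U_i$ in some block takes the value $x_i$ more than $\lambda$ times, or if there are more than $K'$ matches. In the computational basis the seeds are independent and uniform on $\mathcal U_X$. The first event has probability at most $2/\lambda!$ for each function. A block in which it does not occur has at most $\lambda^k$ matches, because a port is determined by its first $k$ coordinates. The expected total number of matches is at most $K/(1-\epsilon)$. By the Chernoff bound, overflow has probability
\[
S^{O(1)}/\lambda!+\exp(-\Omega(\epsilon^2K/\lambda^k))=S^{-\omega(1)} .
\]
We implement line \ref{al:select} by a circuit that is correct on configurations that do not overflow. Up to error $S^{-\omega(1)}$ in norm, it gives \emph{every} match the amplitude $K'^{-1/2}$ with the flag set, and every $j$ above the number of matches the amplitude $K'^{-1/2}$ with the flag unset. Different values of $x$ are orthogonal, so the same bound holds for superpositions. We analyze this idealized state.

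\emph{Flag not set.} Once $x$, $j$ and the matching blocks are measured, the only condition on each other block is that it contains no match. These blocks are left in the product of the states $\ket{\Omega_{X\cup\{x\}}}$.

\emph{Flag set.} The amplitude of a match does not depend on the other blocks, so they remain in the state $\ket{\Omega_X}$. Suppose that the measured remainder is clean. For every $x\notin X$, completing it by $U(p)=x$ gives a seed in $\mathcal U_X$. This outcome therefore multiplies $\ket x$ by
\[
(K'|\mathcal U_X|)^{-1/2}\,(-1)^{f(x)+\sum_{p'\ne p}f(U(p'))}.
\]
The modulus is independent of $x$, and after line \ref{al:correct} only the phase $(-1)^{f(x)}$ is left. If the remainder is not clean, $x$ is measured and the store is still of the required form.

\emph{Probability of success.} For $p'\ne p$, let $J(p')$ be the set of coordinates on which $p'$ and $p$ agree. Then $|J(p')|<k$, and at most $h^{k-|J|}$ ports have $J(p')=J$. The remainder fixes the coordinates of $U(p')$ outside $J(p')$, and the others are those of $x$. A uniformly random remainder is thus unclean with probability at most
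\[
|X|\sum_{J}h^{k-|J|}\,h^{-(2k-|J|)}\le Q_0\,4^kh^{-k}\le\epsilon .
\]
There are $|\mathcal U_\emptyset|h^{-2k}$ remainders at each port. Summing over blocks, ports and clean remainders, the probability of success is at least
\[
(1-\epsilon)Kh^k\cdot h^k\cdot\frac{(1-\epsilon)|\mathcal U_\emptyset|h^{-2k}}{K'|\mathcal U_X|}\ge\frac{(1-\epsilon)^2}{1+5\epsilon}\ge1-7\epsilon .
\]

\emph{Running time.} To find the matches in one block, list up to $\lambda$ preimages of $x_i$ under $U_i$ for each $i\le k$. Complete each of the $\lambda^k$ combinations to a port, and test it by scanning the block. This is a reversible circuit with $S^{o(1)}$ gates. So all operations that range over the blocks cost $S^{1/2+o(1)}$.

The exponent on line \ref{al:correct} equals $\sum_J\phi_J(x_J)$, where $\phi_J$ collects the ports with $J(p')=J$. The classical machine computes the $h^{|J|}$ values of $\phi_J$ with at most $h^{|J|}h^{k-|J|}=h^k$ reads of $f$. The same enumeration tests whether the remainder is clean. The phase is applied with one multiply controlled gate per value. The total is $\tilde O(4^kh^k)=S^{1/2+o(1)}$.

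To rebuild the store, put the seeds in uniform superposition and compute the $Kh^{2k}=S^{1+o(1)}$ port addresses. Query all of them at once by Thm.~\ref{thm:batch}, then uncompute them. This costs $S^{1+o(1)}$ at the start and once every $Q_0=S^{1/2-o(1)}$ calls.
\end{proof}

\begin{proof}[Proof of Thm.~\ref{thm:qram}]
Let $f$ be the given table. Identify its addresses with points of $\mathbb H^{2k}$, where $\mathbb H\subset\F$ has $\lceil S^{1/(2k)}\rceil$ elements. Extend $f$ to a polynomial $\hat f:\F^{2k}\to\F$ of total degree at most $d$. All its values can be computed in time $S^{1+o(1)}$ by interpolating one variable at a time.

Let $s_1,\dots,s_{dt+1}$ be distinct nonzero elements of $\F$, and let $c_\ell$ be the Lagrange coefficients for evaluation at $0$. Let $\psi:\F\to\F_2$ be $\F_2$-linear with $\psi(1)=1$, and set $f_\ell:=\psi(c_\ell\hat f)$. For every polynomial curve $\gamma:\F\to\F^{2k}$ of degree at most $t$ with $\gamma(0)=i$,
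\begin{equation}
\label{eq:shares}
f(i)=\sum_\ell f_\ell(\gamma(s_\ell))\pmod2 .
\end{equation}
We keep one store for each of the $S^{o(1)}$ tables $f_\ell$.

To execute a query, adjoin to $\ket i$ the uniform superposition of these curves. For each $\ell$, compute $\gamma(s_\ell)$, apply {\sc TryQuery}$(f_\ell)$ to it, and uncompute it. Each call is an erasure with conditional probability at most $1/(10d)$. More than $t$ erasures thus occur with probability at most
\[
\binom{dt+1}{t}(10d)^{-t}\le(e/5)^t=S^{-\omega(1)} .
\]
Otherwise, let $E$ be the set of erased indices, with measured values $x_\ell$. The phases $f_\ell(x_\ell)$ for $\ell\in E$ are constants. By \eqref{eq:shares}, up to a factor independent of $i$, the state $\ket i$ has become
\[
(-1)^{f(i)}\ket i\sum_{\gamma\,:\ \gamma(0)=i,\ \gamma(s_\ell)=x_\ell\ (\ell\in E)}\ket\gamma .
\]
Given $i$, a curve is determined by its values at any $t$ of the points $s_\ell$, and these values are free. Convert the curve register reversibly to its values at $t$ points that include those indexed by $E$. It then holds the $x_\ell$ and a uniform superposition, independently of $i$, and can be discarded.

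Each query uses $S^{o(1)}$ calls to {\sc TryQuery} and $S^{o(1)}$ other operations. The errors add up to $QS^{-\omega(1)}$, and Prop.~\ref{prop:try} gives the running time.
\end{proof}

\begin{proof}[Proof of Thm.~\ref{thm:main}]
Run the algorithm of Thm.~\ref{thm:reduction}, and solve each system by Prop.~\ref{prop:solver} with $\T=\Phi^{O(1)}N$. In total this writes $N^{o(1)}$ tables of $\tilde O(S)$ bits, makes $N^{1+o(1)}$ queries to them, and performs $N^{o(1)}S$ other operations. This is the bound with QRAM. Without QRAM, apply Thm.~\ref{thm:qram} to each table. Since $N\le S\le N^2$, the total time is $N^{o(1)}(S+N\sqrt S)=N^{1+o(1)}\sqrt S$.
\end{proof}

\end{document}
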